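# How Often Can Myopic Bayesian Learners Play Outside the Correlated Equilibria?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT.

Let a finite game be repeated forever by myopic Bayesian players whose types may be correlated and whose priors have the same null sets. Nyarko (1992) showed that beliefs and empirical distributions approach the correlated equilibria of the true game. We ask whether the action profiles that no correlated equilibrium uses ever stop being played, and if not, how often they can occur. A finite sequence of linear programs assigns each profile a *depth* $k\in\{0,1,2,\dots,\infty\}$, with depth zero for the profiles used in equilibrium. Almost surely, a profile of infinite depth occurs finitely often, and a profile of finite depth $k\ge1$ occurs $o(n^{2^{-k}})$ times in the first $n$ dates. These exponents are attained in every game, and we give an exact summability test for the attainable frequencies. Every finite depth occurs in two-player zero-sum games, while generic games have only the depths $0$, $1$ and $\infty$. For a true game of positive prior probability, we also characterize when beliefs must approach exact correlated equilibrium play in total variation.

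## 1. Introduction.

Let a finite game be played at dates $n=1,2,\dots$ by players who know their own types, observe past actions, and choose at each date a best response to their beliefs about that date. Suppose that their priors have the same null sets. This is condition (GH) of Nyarko (1992, 1994), who proved that it leads beliefs and sample path averages to the set of correlated equilibria of the true game. An action profile that has probability zero in every correlated equilibrium therefore has limiting frequency zero. But does such a profile ever **stop** being played? If it does not, how often can it be played?

We answer these questions for every finite game. The answer depends on the *depth* of the profile. The profiles of depth zero are those used by correlated equilibria. The profiles of depth at most $k$ are those that can be sustained when the players may disagree about the weights of profiles of depth less than $k$, but must agree about the weights of all others. A profile that is never reached in this way has infinite depth.

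With probability one, a profile of infinite depth is played only finitely often. For a profile of finite depth $k\geq1$, the empirical frequencies $f_n$ satisfy

$$\sum_n f_n^{\,2^k/(2^k-1)}<\infty .$$

These conclusions hold for arbitrary type spaces and arbitrary uncertainty about the payoffs of others. Conversely, every non-increasing sequence that passes this test is eventually exceeded by the frequencies of some process obeying (GH). The largest growth exponent for the number of occurrences of a profile is thus one of $1,\frac12,\frac14,\frac18,\dots$, unless the profile must disappear altogether.

Each of these exponents occurs in a two-player zero-sum game with a unique correlated equilibrium. In a generic game only $1$ and $\frac12$ occur, and the second occurs on an open set of games. In a generic game with a pure Nash equilibrium, every profile outside the correlated equilibria disappears in finite time.

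The same ideas settle a second question. In Nyarko (1992) the players' beliefs about the infinite future merge in total variation, but are shown to approach equilibrium only in the weak topology. For a true game of positive prior probability, we give a necessary and sufficient condition on payoffs for the second convergence always to hold in total variation as well.

The model goes back to Jordan (1991) and is related to that of Kalai and Lehrer (1993). Sandroni and Smorodinsky (1999) showed that absolute continuity makes one-step forecasts merge at the rate $n^{-1/2}$ on a set of dates of density one. That rate is also familiar from the adaptive procedures of Foster and Vohra (1997) and Hart and Mas-Colell (2000). It corresponds to our bound at depth one. Levy (2015) showed by example that rational learning can remain singular to the play of every exact Nash equilibrium. Our total variation theorem identifies the games in which the analogous failure occurs for correlated equilibrium with myopic players. To our knowledge the notion of depth, the smaller exponents, the criterion for disappearance and the matching constructions are new.

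Our use of linear duality extends that of Hart and Schmeidler (1989) and of Nau and McCardle (1990), whose "jointly coherent" profiles are our profiles of depth zero. In treating generic games we read dual variables as Markov chains, an idea from the dual reduction of Myerson (1997); see also Viossat (2010). Repeated square roots arise in a similar way in Sturm's (2000) error bounds for matrix inequalities.

Section 2 illustrates the results. Sections 3–5 give the definitions, sections 6–9 state the theorems, and section 10 concludes. The proofs are in the appendix.

## 2. Examples.

**2.1. Miscoordination Need Not End.** The following game is Example 9.3 of Nyarko (1992). Player A chooses the row and Player B the column.

| | LEFT | CENTER | RIGHT |
|---|---|---|---|
| TOP | −1, 1 | 1, −1 | 0, 0 |
| MIDDLE | 1, −1 | −1, 1 | 0, 0 |
| BOTTOM | 0, 0 | 0, 0 | 1, 1 |

Call the four profiles with payoffs $(0,0)$ *miscoordinations*. At each profile, add A's gain from switching to BOTTOM to B's gain from switching to RIGHT. The sum is $1$ at a miscoordination and $0$ elsewhere. In a correlated equilibrium neither expected gain is positive, so miscoordination has probability zero.

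Now take numbers $e_n\in(0,1/16)$ with $\sum e_n^2<\infty$. Player A believes that a profile is drawn for each date $n$, independently across dates, with the probabilities

| | LEFT | CENTER | RIGHT |
|---|---|---|---|
| TOP | $1/8-e_n$ | $1/8+e_n$ | $e_n$ |
| MIDDLE | $1/8+e_n$ | $1/8-e_n$ | $e_n$ |
| BOTTOM | $e_n$ | $e_n$ | $1/2-4e_n$ |

Player B believes the same, except that the signs in the upper left block are reversed. Each player thus expects a slight edge at matching pennies. A player's type is the sequence of its own components of these profiles, and it plays that sequence.

Every action so chosen is a strict best response. For instance, when A's type prescribes TOP, the payoffs of its three actions are proportional to $2e_n$, $-2e_n$ and $e_n$. By Kakutani's theorem the two priors have the same null sets. Taking $e_n$ of order $1/(\sqrt n\log n)$ gives the following.

> **OBSERVATION 1:** Under (GH), with payoffs commonly known, the number of miscoordinations by date $n$ can be of order $\sqrt n/\log n$.

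**2.2. Rationalizable Profiles May Have To Disappear.** Change the game of 2.1 so that, at a miscoordination, the player choosing BOTTOM or RIGHT receives $1/2$. Every action is still the unique best response to some action of the opponent, so every action is rationalizable. The two gains considered in 2.1 now sum to $1$ at every profile except (BOTTOM, RIGHT), where each is zero. By Lemma 11.2(a), the other eight profiles have infinite depth.

> **OBSERVATION 2:** In this game (GH) implies that, almost surely, (BOTTOM, RIGHT) is played at all but finitely many dates.

**2.3. A Fourth Root.** The matrix below gives the row player's payoffs in a zero-sum game.

| | 0+ | 0− | 1+ | 1− | 2+ | 2− |
|---|---|---|---|---|---|---|
| **0+** | 1 | −1 | −2 | −2 | 5 | 5 |
| **0−** | −1 | 1 | 4 | 4 | 5 | 5 |
| **1+** | 2 | −4 | 1 | −1 | −5 | −5 |
| **1−** | 2 | −4 | −1 | 1 | 7 | 7 |
| **2+** | −5 | −5 | 5 | −7 | 1 | −1 |
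| **2−** | −5 | −5 | 5 | −7 | −1 | 1 |

The unique correlated equilibrium uses only the actions labelled 0. Disagreement about who wins in block 0 can sustain occasional play of block 1. Disagreement about who wins on those rare occasions can in turn sustain play of block 2.

> **OBSERVATION 3:** Under (GH), the actions labelled 1 are played $o(n^{1/2})$ times and those labelled 2 are played $o(n^{1/4})$ times. Neither exponent can be lowered.

## 3. Some Terminology.

For a finite set $S$, vectors $x,y\in\mathbb R^S_+$ and a set $B\subseteq S$, write $x(B)=\sum_{s\in B}x(s)$. The Hellinger distance $H$ is given by

$$H^2(x,y)=\sum_{s\in S}\big(\sqrt{x(s)}-\sqrt{y(s)}\big)^2 .$$

The distance from a point to a set is the infimum of the distances to its elements. For probability measures, $\|P-Q\|=\sup_E|P(E)-Q(E)|$, and $P\ll Q$ denotes absolute continuity.

A history is written $s^n=(s_1,\dots,s_n)$. The *forecasts* of a measure $P$ on $S^\infty$ are the conditional distributions $P(s_n=\cdot\mid s^{n-1})$.

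## 4. The Basic Structure.

**4.1. The Stage Game.** The set of players $I$ and the action sets $S_i$ are finite, and $S=\prod_iS_i$. A game is a vector $u=(u_i)_{i\in I}$ of payoff functions $u_i\in\mathbb R^S$. For distinct $a,b\in S_i$, player $i$'s gain from replacing $a$ by $b$ is

$$d_{iab}(s)=1_{\{s_i=a\}}\,[u_i(b,s_{-i})-u_i(s)].$$

Define the polyhedral cones

$$K_i=K_i(u_i)=\{x\in\mathbb R_+^S:\ x\cdot d_{iab}\le0\text{ for all }a\ne b\},\qquad K=\bigcap_iK_i .$$

The probability vectors in $K$ are the correlated equilibria of Aumann (1974). Let $C(u)$ be the set of measures on $S^\infty$ whose forecasts are almost surely correlated equilibria of $u$.

**4.2. Bayesian Strategy Processes.** Player $i$ has a type $\tau_i$ in a measurable space $T_i$. The type determines, measurably, a payoff function $\theta_i(\tau_i)\in\mathbb R^S$. The *true game* is $\theta(\tau)=(\theta_i(\tau_i))_{i\in I}$. Player $i$ has a prior $\mu_i$ on $T\times S^\infty$, where $T=\prod_iT_i$.

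The priors form a *Bayesian Strategy Process* (BSP) if, for all $i$ and $n$,

$$\mu_i(s_n=\cdot\mid\tau_i,s^{n-1})\in K_i(\theta_i(\tau_i))\qquad\mu_i\text{-almost surely.}\tag{4.1}$$

Thus the action chosen maximizes current expected payoff, given the player's type, the history and that action. This is condition (6.3) of Nyarko (1992). That condition allows a discount factor, but it holds the distribution of later play fixed when the current action is varied, and so reduces to (4.1). For the same reason $C(u)$ is the equilibrium set of that paper.

**4.3. The Consistency Conditions.** The following two conditions are Nyarko's.

**(GH):** The priors $\mu_i$ are mutually absolutely continuous.

**(GGH):** There is a probability measure $\mu^*$ with $\mu^*\ll\mu_i$ for all $i$.

Under (GH), any one of the priors can serve as $\mu^*$.

**4.4. Beliefs and Frequencies.** We study the beliefs *not* conditioned on own types, the counts, and the empirical frequencies:

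$$p^i_n(s)=\mu_i(s_n=s\mid s^{n-1}),\qquad N_n(s)=\#\{m\le n:s_m=s\},\qquad f_n(s)=N_n(s)/n .$$

## 5. The Depth of an Action Profile.

**5.1. Definition.** Fix a game and a set $A\subseteq S$. An *$A$-system* is a family $(x^i)_{i\in I}$ with $x^i\in K_i$ for each $i$, such that

$$x^i(s)=x^j(s)\quad\text{for all }i,j\text{ and all }s\notin A .$$

Let $\Gamma(A)$ consist of $A$ together with every $s\notin A$ at which some $A$-system is positive. Put

$$A_{-1}=\varnothing,\qquad A_k=\Gamma(A_{k-1}),\qquad A_\infty=\bigcup_kA_k .$$

The *depth* of $s$ is the least $k$ with $s\in A_k$. It is $\infty$ if $s\notin A_\infty$.

**5.2. Remark.** An $\varnothing$-system is a single element of $K$. Hence $A_0$ is the union of the supports of the correlated equilibria, and it is non-empty. It follows that $A_{|S|-1}=A_\infty$.

The map $\Gamma$ is monotone, so $A_\infty$ is the smallest set with $\Gamma(A)=A$. The $A$-systems form a polyhedral cone, so all depths can be found by linear programming.

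## 6. (GGH) Implies that Deep Profiles Are Rare.

Put $r_k=2^k/(2^k-1)$ for $1\le k<\infty$, and $r_\infty=1$. The sequence begins $2,\ 4/3,\ 8/7,\dots$

**6.1. Theorem. (Upper Bounds).** *Let $\{\mu_i\}$ be a BSP obeying (GGH). The following hold with $\mu^*$-probability one, for every profile $s$ whose depth $k$ in the true game $\theta(\tau)$ is at least one.*

*(a) For every player $i$, $\ \sum_n p^i_n(s)^{r_k}<\infty$.*

*(b) If $k<\infty$, then $\sum_nf_n(s)^{r_k}<\infty$ and $N_n(s)=o(n^{2^{-k}})$.*

*(c) If $k=\infty$, then $s$ is played only finitely often.*

The idea is as follows. By duality, each player can be assigned a bet, namely a combination of deviations, that it never regards as profitable. The bets pay nothing on $A_{k-1}$. Their total is never negative, and it is at least one outside $A_k$. So if play is expected to leave $A_k$, the players must disagree about who collects.

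Over $m$ occasions on which the bets are active, (GGH) leaves room for a total disagreement of only $o(\sqrt m)$. Each level therefore costs one square root. When $A_k=A_{k-1}$, the count is bounded in terms of its own square root and must be finite.

One difficulty is that the weights in a player's bet depend on the payoffs of the others, which that player need not know. The proof treats these weights as a change of measure.

## 7. The Bounds Are Attained in Every Game.

**7.1. Theorem. (Converse).** *Fix a game $u$. For each profile $s$ of finite depth $k\ge1$, let $\phi_n(s)\geq 0$ be a non-increasing sequence with $\sum_n\phi_n(s)^{r_k}<\infty$.*

*(a) There is a BSP obeying (GH) in which the true game is always $u$ and each player's action is a function of its own type and the date, with the following properties. Almost surely, for every $s$ of finite depth $k\ge 1$ and every $i$,*

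$$p_n^i(s)\ge\phi_n(s)\quad\text{and}\quad f_n(s)\ge\phi_n(s)\qquad\text{for all large }n,$$

*and for every $s$ of finite depth $k\ge0$,*

$$\lim_{n\to\infty}\frac{\log N_n(s)}{\log n}=2^{-k}.$$

*(b) For every $\eta>0$, the conclusions about $f_n$ and $N_n$, with depths computed in $u$, can also be obtained with a common prior under which the true game is $u$ with probability at least $1-\eta$. Each player's payoff function is either $u_i$ or a constant.*

Some payoff uncertainty is needed in (b). With a common prior and a commonly known game, every forecast is a correlated equilibrium (Aumann, 1987), so only profiles of depth zero are played. The perturbation in (b) is of the kind studied by Kajii and Morris (1997).

Theorems 6.1 and 7.1 together give:

**7.2. Corollary.** *Fix a game $u$. A profile is played infinitely often with positive probability in some BSP with true game $u$ obeying (GH) if and only if it belongs to $A_\infty$.*

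## 8. Which Depths Occur?

Define a two-player zero-sum game $Z_m$ as follows. Each player chooses a block in $\{0,\dots,m\}$ and a sign in $\{+1,-1\}$. If the blocks are equal, the row player receives the product of the signs. If one player chooses block $j$ and the other chooses a lower block $l$ with sign $y$, the player in the higher block receives

$$W(j;l,y)=\begin{cases}3(l+1)y-1&\text{if }j=l+1,\\-3(l+1)-(j-l)&\text{if }j\ge l+2.\end{cases}$$

The game of section 2.3 is $Z_2$.

**8.1. Theorem. (Every Finite Depth Occurs).** *The game $Z_m$ has a unique correlated equilibrium. For $0\le k\le m$, a profile in which some player uses block $k$ has depth at least $k$, and a profile in which both do has depth exactly $k$.*

These games have ties in payoffs. The next theorem shows that depths from two onward require a non-generic game.

**8.2. Theorem. (Generic Games).** *Fix the players and the action sets. Outside a closed set of games of Lebesgue measure zero:*

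*(a) $A_\infty=A_1$, and this set is a product of subsets of the $S_i$;*

*(b) if the game has a pure Nash equilibrium, then $A_\infty=A_0$.*

*Depth one, on the other hand, is robust:*

*(c) every game sufficiently close to $Z_1$, zero-sum or not, has a unique correlated equilibrium and a profile of depth one.*

**8.3. Remark.** In generic games the recurrence of profiles of depth one requires correlation. Suppose that types are independent and that players randomize independently. A player's belief about the others is then a marginal of $p_n^i$. The forecasts $p^i_n$ merge and approach the set of Nash equilibria (Nyarko, 1992, Corollary 10.2). A profile played infinitely often therefore consists of best responses to a single Nash equilibrium. If that equilibrium is quasi-strict, the profile lies in its support and has depth zero.

## 9. Convergence in Total Variation.

**9.1. Definition.** A game is *reconcilable* if, whenever $A$ is the support of a correlated equilibrium, every $A$-system agrees outside $A$ with some element of $K$.

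In a reconcilable game, whatever can be sustained by disagreement within an equilibrium support can also be sustained by agreement. Write $\mu_i(\cdot\mid s^n)$ for player $i$'s belief about $(s_{n+1},s_{n+2},\dots)$, regarded as a measure on $S^\infty$.

**9.2. Theorem.** *Fix a game $u$.*

*(a) Suppose $u$ is reconcilable. Take any BSP obeying (GGH) with $\mu^*(\theta(\tau)=u)>0$. Then $\mu^*$-almost surely on that event, for every $i$,*

$$\inf_{Q\in C(u)}\|\mu_i(\cdot\mid s^n)-Q\|\longrightarrow0 .$$

*(b) Suppose $u$ is not reconcilable. Then there is a BSP obeying (GH), with true game always $u$, in which $\mu_i(\cdot\mid s^n)$ is singular to every $Q\in C(u)$, for every $i$ and every history of positive probability.*

A reconcilable game has $A_1=A_0$. If the correlated equilibrium is unique the converse also holds, since every $A_0$-system then vanishes outside $A_0$. Hence (a) applies to the game of 2.2. Part (b) applies to the games of 2.1 and 2.3, and to the open set in Theorem 8.2(c).

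## 10. Concluding Remark.

When the game is commonly known, a common prior confines play to $A_0$ from the first date. Agreement on null sets confines play to $A_\infty$ from some random date on. The profiles between these two sets are invisible in limiting frequencies, and their depths measure how often they can nevertheless recur.

All of this concerns the myopic condition (4.1). We make no claim about players who weigh the effect of a deviation on the later actions of others.

## 11. Appendix. The Proofs.

We use the following known results. In the first three, $P$ and $Q$ are measures on $S^\infty$ with forecasts $p_n$ and $q_n$.

**(F1)** If $P\ll Q$, then $\sum_nH^2(p_n,q_n)<\infty$, $P$-almost surely (Kabanov, Liptser and Shiryaev, 1977; Shiryaev, 1996, section VII.6). If $P$ and $Q$ are product measures, $p_n$ and $q_n$ have the same support for each $n$, and this sum is finite, then $P$ and $Q$ are mutually absolutely continuous (Kakutani, 1948).

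**(F2)** $P$-almost surely, $N_n(s)$ is bounded if $\sum_np_n(s)<\infty$, and otherwise $N_n(s)/\sum_{m\le n}p_m(s)\to1$ (Lévy's form of the Borel–Cantelli lemmas; Williams, 1991, section 12.15).

**(F3)** If $P\ll Q$, then $\|P(\cdot\mid s^n)-Q(\cdot\mid s^n)\|\to0$, $P$-almost surely (Blackwell and Dubins, 1962).

**(F4)** For any real matrix $M$ there are $v\ge0$ and $y\ge0$ with $Mv\le0$ and $M^\top y\ge0$, such that all coordinates of $y-Mv$ and of $v+M^\top y$ are positive (Tucker, 1956).

**(F5)** For a polyhedral cone $\mathcal K$ and a linear map $\Lambda$ there is a constant $c$ with the following property. If $x\in\mathcal K$ and $w\in\Lambda\mathcal K$, then some $x'\in\mathcal K$ has $\Lambda x'=w$ and $|x'-x|\le c\,|\Lambda x-w|$ (Hoffman, 1952).

**(F6)** Sets and functions defined by first-order formulas in polynomial inequalities are semialgebraic, and hence Borel. A semialgebraic set with empty interior has a closure of measure zero (Bochnak, Coste and Roy, 1998).

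**11.1. Lemma.** *Let $x,y\in\mathbb R_+^S$.*

*(a) $x(B)\le2y(B)+2H^2(x,y)$ for every $B\subseteq S$.*

*(b) If $x,y\neq0$, then $H\big(x/x(S),\,y/y(S)\big)\le2H(x,y)/\sqrt{x(S)}$.*

*(c) If $P$ and $Q$ are generated by forecasts with $\sum_nH^2(p_n,q_n)\le\delta$ along every path, then $\|P-Q\|\le\sqrt\delta$.*

**Proof.** Part (a) follows from $\alpha^2\le2\beta^2+2(\alpha-\beta)^2$. Part (b) is the Euclidean inequality $\big|\,v/|v|-w/|w|\,\big|\le2|v-w|/|v|$, applied to $\sqrt x$ and $\sqrt y$.

For (c), assume $\delta<1$. We have $\sum_s\sqrt{p_n(s)q_n(s)}=1-H^2(p_n,q_n)/2$. Backward induction on the tree of histories gives $\sum_{s^n}\sqrt{P(s^n)Q(s^n)}\ge1-\delta/2$ for each $n$. So the marginals on $S^n$ are within $\sqrt\delta$ in Hellinger distance, and hence in total variation. Let $n\to\infty$. //

Let $G_i(A)$ be the set of non-negative combinations of the functions $d_{iab}$ that vanish on $A$. **This cone depends only on $A$ and on player $i$'s own payoffs.**

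**11.2. Lemma.**

*(a) If $g_i\in G_i(A)$ for each $i$ and $\sum_ig_i\ge0$, then $\sum_ig_i$ vanishes on $\Gamma(A)$.*

*(b) For each $k\ge0$ there are an $A_{k-1}$-system $(x_k^i)$ and numbers $y_{iab}\ge0$ such that, with $g_i=\sum_{a\neq b}y_{iab}d_{iab}$:*

- *(i) each $x_k^i$ has support $A_k$;*
- *(ii) $g_i\in G_i(A_{k-1})$ and $\sum_ig_i\ge1_{S\setminus A_k}$;*
- *(iii) $x_k^i\cdot d_{iab}<0$ whenever $y_{iab}=0$.*

**Proof.** (a) Let $(x^i)$ be an $A$-system with common values $z(s)$ outside $A$. Then

$$0\ \ge\ \sum_ix^i\cdot g_i=\sum_i\sum_{s\in A}x^i(s)g_i(s)+\sum_{s\notin A}z(s)\sum_ig_i(s).\tag{11.1}$$

The first sum is zero, and the terms of the second are non-negative. So $z(s)=0$ wherever $\sum_ig_i(s)>0$.

(b) Put $A=A_{k-1}$. There is an $A$-system satisfying (i): add one system positive at each point of $A_k\setminus A$ and, if $k\ge1$, the system $(x^i_{k-1})$ obtained by induction.

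Write the $A$-systems as the solutions of $v\ge0$, $Mv\le0$. Here $v$ lists the $x^i(s)$ for $s\in A$ and the $z(s)$ for $s\notin A$, and the rows of $M$ are indexed by $(i,a,b)$. Take $v$ and $y$ from (F4). Adding $v$ to the system just constructed gives a system with properties (i) and (iii).

The inequality $M^\top y\ge0$ says that each $g_i\ge0$ on $A$ and that $\sum_ig_i\ge0$ outside $A$. All terms on the right of (11.1) are therefore non-negative, and hence zero. By (i), each $g_i$ vanishes on $A$. For $s\notin A_k$ the coordinate $z(s)$ of $v$ is zero, so (F4) gives $\sum_ig_i(s)>0$. Rescaling $y$ gives (ii). //

### Proof of Theorem 6.1.

**Step 1: Measurable bets.** Fix $i$ and $A$. Consider the polytope of probability vectors $(y_{ab})$ for which $\sum y_{ab}d_{iab}$ vanishes on $A$. For each set $J$ of pairs $(a,b)$, define $e_{iJ}(u_i,A)\in\mathbb R^S$ as follows. If exactly one point of the polytope is supported within $J$, take the corresponding function $\sum y_{ab}d_{iab}$, divided by its supremum norm if that is non-zero. Otherwise take zero.

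Every vertex of the polytope is the only point of it supported within the support of that vertex. So the $e_{iJ}$ generate $G_i(A)$. They vanish on $A$, are bounded by one in absolute value, and are Borel functions of $u_i$ by (F6).

Write $B_k=S\setminus A_k$. By Lemma 11.2(b), for every game $u$ and every $0\le k\le|S|$ there are weights $\lambda_{kiJ}(u)\ge0$ with

$$1_{B_k}\le\sum_{i,J}\lambda_{kiJ}(u)\,e_{iJ}(u_i,A_{k-1}).\tag{11.2}$$

Choose the vector of weights of least Euclidean norm. By (F6) it is a Borel function of $u$, and so is the chain $(A_k)$.

**Step 2: Localization.** Fix a chain $(A_k)$ and an integer $R$. Let $E$ be the event that the true game has this chain, and that all the weights $\lambda_{kiJ}(\theta(\tau))$ and all the densities $d\mu^*/d\mu_i$ are at most $R$. Countably many such events cover a set of $\mu^*$-probability one. It therefore suffices to prove the theorem under $P=\mu^*(\cdot\mid E)$ when $\mu^*(E)>0$.

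The measure $P$ has a bounded density $D_i$ with respect to each $\mu_i$, and $D_i$ vanishes outside $E$. Let $p_n=P(s_n=\cdot\mid s^{n-1})$. From now on the sets $A_k$ and $B_k$ are fixed.

**Step 3: The basic inequality.** Fix $k$, $i$ and $J$, and let $\mathbb E_i$ denote expectation under $\mu_i$. Put

$$L=\lambda_{kiJ}(\theta(\tau))\,D_i,\qquad L_n=\mathbb E_i[L\mid\tau_i,s^n],\qquad v_n=\mathbb E_i[(L_n-L_{n-1})^2\mid s^{n-1}].$$

The variable $L$ is bounded and non-negative, and $\mathbb E_i\sum_nv_n\le\mathbb E_iL^2$. Hence $\sum_nv_n<\infty$ almost surely under $\mu_i$, and so under $P$.

Let $X_n$ be the value at $s_n$ of $e_{iJ}(\theta_i(\tau_i),A_{k-1})$. It is a function of $(\tau_i,s^n)$, and $|X_n|\le1_{B_{k-1}}(s_n)$. By (4.1), $\mathbb E_i[X_n\mid\tau_i,s^{n-1}]\le0$. For a history $h$ of length $n-1$ with $P(h)>0$, it follows that

$$\begin{aligned}\mathbb E_P[1_h\lambda_{kiJ}X_n]&=\mathbb E_i[1_hL_nX_n]\\&\le\mathbb E_i[1_h(L_n-L_{n-1})X_n]\\&\le\mu_i(h)\sqrt{v_n\,p^i_n(B_{k-1})}.\end{aligned}\tag{11.3}$$

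The first inequality uses $L_{n-1}\ge0$. The second is the Cauchy–Schwarz inequality conditional on $h$.

The ratio $\mu_i(s^n)/P(s^n)$ is a non-negative supermartingale under $P$. Its supremum $\rho_i$ is therefore finite almost surely. Restore the indices on $v_n$ and define

$$\varepsilon_n=\Big(\sum_{k,i,J}\rho_i\sqrt{v_{kiJ,n}}\Big)^2+\sum_iH^2(p_n,p_n^i).$$

By the above and (F1), $\sum_n\varepsilon_n<\infty$ almost surely under $P$.

Let $b_{k,n}$ be the largest of the numbers $p_n(B_k)$ and $p^i_n(B_k)$, $i\in I$. Evaluate (11.2) at $s_n$, integrate over $h$ with respect to $P$, apply (11.3), and divide by $P(h)$. This gives $p_n(B_k)\le\sqrt{\varepsilon_nb_{k-1,n}}$. By Lemma 11.1(a),

$$b_{k,n}\le2\sqrt{\varepsilon_n\,b_{k-1,n}}+2\varepsilon_n\qquad(0\le k\le|S|).\tag{11.4}$$

**Step 4: Iteration.** Take $n$ so large that $\varepsilon_n\le1$. Since $b_{-1,n}=1$, induction in (11.4) gives

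$$b_{k-1,n}\le16\,\varepsilon_n^{\,1-2^{-k}}=16\,\varepsilon_n^{1/r_k}\qquad(1\le k\le |S|).$$

A profile of finite depth $k$ lies in $B_{k-1}$, so this bounds its probability.

For $k=|S|$ we have $B_k=B_{k-1}=S\setminus A_\infty$. Then (11.4) reads $b\le2\sqrt{\varepsilon_nb}+2\varepsilon_n\le b/2+4\varepsilon_n$, so $b\le8\varepsilon_n$. This proves (a), and also its analogue for $p_n$. Part (c) now follows from (F2).

Let $s$ have finite depth $k\geq 1$. By (F2), $N_n(s)$ is at most a path-dependent constant times $1+\sum_{m\le n}p_m(s)$. By Hardy's inequality, for $r>1$ the running averages of a sequence in $\ell^r$ again lie in $\ell^r$. Hence $\sum_nf_n(s)^{r_k}<\infty$. Finally,

$$n\Big(\frac{N_n(s)}{2n}\Big)^{r_k}\le\sum_{m=n}^{2n}f_m(s)^{r_k}\longrightarrow0 .$$

So $N_n(s)=o(n^{1-1/r_k})=o(n^{2^{-k}})$. //

The constructions below all take the following form.

**11.3. Lemma.** *Fix a game $u$. For each $n$, let $q_n^i\in K_i$, $i\in I$, be probability vectors with a common support. Suppose that $\sum_nH^2(q^i_n,q^j_n)<\infty$ for all $i,j$. Then there is a BSP obeying (GH), with true game always $u$, in which $i$'s belief about play is $\nu_i=\bigotimes_nq_n^i$ and each action is a function of own type and date.*

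**Proof.** Let $T_i=S_i^\infty$, and let player $i$ choose the $n$-th coordinate of $\tau_i$ at date $n$. Identify $T$ with $S^\infty$ and give player $i$ the prior $\nu_i$. Condition (GH) holds by (F1).

Dates are independent under $\nu_i$. So the law of $s_n$ given $(\tau_i,s^{n-1})$ is $q_n^i$ conditioned on $i$'s own action. This lies in $K_i$. //

### Proof of Theorem 7.1.

(a) Take the systems $(x_l^i)$ of Lemma 11.2(b). For $0<\varepsilon\le1$ put

$$w^i(\varepsilon)=\sum_{l=0}^{|S|}\varepsilon^{\,1-2^{-l}}x_l^i\ \in K_i .$$

Each $w^i(\varepsilon)$ has support $A_\infty$. Its total mass is bounded above and away from zero, uniformly in $\varepsilon$. Below, $c$ and $C$ denote positive constants that depend only on the game.

Let $s$ have finite depth $k$. The terms with $l<k$ vanish at $s$. The term with $l=k$ is positive at $s$ and is the same for all players, because $s\notin A_{k-1}$. Hence

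$$w^i(s)\ge c\,\varepsilon^{1-2^{-k}},\qquad|w^i(s)-w^j(s)|\le C\,\varepsilon^{1-2^{-k-1}},$$

and therefore

$$\Big(\sqrt{w^i(s)}-\sqrt{w^j(s)}\Big)^2\le\frac{(w^i(s)-w^j(s))^2}{w^i(s)}\le\frac{C^2}{c}\,\varepsilon .$$

Let $q^i(\varepsilon)$ be $w^i(\varepsilon)$ normalized to mass one. By Lemma 11.1(b), after changing the constants,

$$H^2(q^i(\varepsilon),q^j(\varepsilon))\le C\varepsilon,\qquad q^i(\varepsilon)(s)\ge c\,\varepsilon^{1-2^{-k}}.\tag{11.5}$$

Write $k(s)$ for the depth of $s$. Fix $\kappa\in(0,1]$ and set

$$\varepsilon_n=\min\Big\{\kappa,\ \frac1{n\log^2(n+1)}+R\sum_{s:\,1\le k(s)<\infty}\phi_n(s)^{r_{k(s)}}\Big\}.$$

This sequence is positive, non-increasing and summable. Choose $R$ so large that $c\,\varepsilon_n^{1/r_{k(s)}}\ge2\phi_n(s)$ for all large $n$ and all $s$ in the sum.

Apply Lemma 11.3 with $q_n^i=q^i(\varepsilon_n)$. The bound on beliefs is immediate from (11.5). For $s$ of finite depth $k$,

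$$\sum_{m\le n}q^i_m(s)\ge c\,n\,\varepsilon_n^{1-2^{-k}}\ge n^{2^{-k}-o(1)}.$$

By (F2), $N_n(s)$ is asymptotic to the left side. This gives the bound on $f_n(s)$ and the lower bound on the exponent. The upper bound is Theorem 6.1, and is trivial for $k=0$.

(b) Let $\nu$ be the greatest measure dominated by all the $\nu_i$, and write its mass as $1-\gamma$. For any fixed $i$, $\gamma\le\sum_j\|\nu_i-\nu_j\|$. As $\kappa\to0$ we have $\sum_n\varepsilon_n\to0$. So $\gamma\to0$ by (11.5) and Lemma 11.1(c).

Add to each player's type a label, "normal" or "indifferent". A normal player has payoffs $u_i$, and an indifferent player has constant payoffs. Define a measure on types as the sum of the following parts:

- all players are normal, and the action sequences have measure $\nu$;
- for each $i$, only player $i$ is normal, and the action sequences have measure $\nu_i-\nu$.

Normalize this measure and use it as the common prior.

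Conditional on player $i$ being normal, the action sequences have law $\nu_i$. So (4.1) holds for normal types, as in Lemma 11.3, and it holds trivially for indifferent types. All players are normal with probability $(1-\gamma)/(1-\gamma+|I|\gamma)$, which exceeds $1-\eta$ for small $\kappa$. The law of play is absolutely continuous with respect to each $\nu_i$, so the almost sure conclusions about $f_n$ and $N_n$ persist. //

### Proof of Theorem 8.1.

Let $\sigma_k$ be the equal mixture of the two actions in block $k$. Let $D_k$ be the set of profiles in which both players use block $k$. Let $M_k$ be the set in which both use blocks at most $k$, with $M_{-1}=\varnothing$.

**Lower bound on depth.** We show that $\Gamma(M_{k-1})\subseteq M_k$. By monotonicity this gives $A_k\subseteq M_k$.

Let $g_i$ be player $i$'s gain from replacing every action in a block $\ge k$ by $\sigma_k$. Then $g_i\in G_i(M_{k-1})$. Outside $M_{k-1}$ there are two cases.

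- Both blocks are at least $k$. The actual payoffs cancel, so $g_1+g_2$ is the sum of what each player would earn from $\sigma_k$ against the other's action. Each of these amounts is zero if the other's action is in block $k$, and positive if it is in a higher block.
- One player is in block $j\ge k$, and the other is in block $l<k$ with sign $y$. Then $g_1+g_2=W(k;l,y)-W(j;l,y)$. This is zero if $j=k$. It is positive if $j>k$, since $W$ is strictly decreasing in its first argument.

So $g_1+g_2\ge0$, with strict inequality outside $M_k$. Lemma 11.2(a) gives the inclusion. In particular $A_0\subseteq D_0$. Matching pennies has a unique correlated equilibrium, and hence so does $Z_m$.

**Upper bound on depth.** Put $\beta_0=\sigma_0$, and let $\beta_k$ be the action $(k-1,+)$ for $k\ge1$. For either player, the best responses to $\beta_k$ are exactly the two actions of block $k$. This is clear for $k=0$. For $k\ge1$, both of these actions earn $3k-1$, while:

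- block $k-1$ earns at most $1$;
- block $k-2$ earns at most $3k-2$;
- a block $l\le k-3$ earns $2l+k+2\le3k-4$;
- a block above $k$ earns a negative amount.

Let $R_0=D_0$. For $k\ge1$, let $R_k$ consist of $D_k$ and the four profiles in which one player uses block $k$ and the other plays $\beta_k$.

An action $a$ of player $i$ in block $k$ is the *unique* best response to a mixture that puts most of its weight on $\beta_k$ and a little on the action of block $k$ that $a$ beats. Hence there is a vector $w^{ia}\ge0$, carried by the profiles of $R_k$ with $s_i=a$, such that

$$w^{ia}\cdot d_{iab}<0\quad\text{for all }b\ne a.\tag{11.6}$$

We prove by induction that $R_k\subseteq A_k$. For $k=0$ this holds because $(\sigma_0,\sigma_0)$ is a Nash equilibrium.

For $k\ge1$, let $z$ put a small weight $\eta>0$ on each profile of $D_k$ and weight one on the rest of $R_k$. For a player told to use block $k$, the two actions of that block earn the same amount, and all other actions earn less. So $z$ satisfies the constraints of these actions. The only other action that $z$ uses is $a=\beta_k$.

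By (11.6), $x^i=z+t\,w^{ia}$ lies in $K_i$ for large $t$. The vectors $x^1$ and $x^2$ agree outside $R_{k-1}\subseteq A_{k-1}$. Hence $R_k\subseteq A_k$. //

### Proof of Theorem 8.2.

We impose three generic conditions.

**(G1)** $u_i(a,s_{-i})\neq u_i(b,s_{-i})$ for all $i$, all $a\ne b$ and all $s_{-i}$.

**(G2)** Every Nash equilibrium $\sigma$ is quasi-strict: its support $\prod_iR_i$ contains all best responses to it. Also, for each $i$ the restrictions to $R_{-i}$ of the functions $u_i(a,\cdot)$, $a\in R_i$, are affinely independent.

Harsanyi (1973) showed that, outside a closed null set of games, every equilibrium is quasi-strict and its indifference equations have a non-singular Jacobian on its support. An affine dependence would make player $i$'s indifference equations linearly dependent. So (G2) holds outside that set.

For the third condition, let $F=\prod_iF_i$ be a non-empty product set. Call $y=(y_{iab})\ge0$ *$F$-absorbing* if $y_{iab}=0$ for all $a\in F_i$, and if from every $a\in S_i$ one can reach $F_i$ along arcs $a'\to b'$ with $y_{ia'b'}>0$. As before, $g_i=\sum y_{iab}d_{iab}$.

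Let $\mathcal D_F$ be the set of games having an $F$-absorbing $y$ with $\sum_ig_i\ge0$. Let $\mathcal D_F'$ be the set having one with $\sum_ig_i>0$ outside $F$.

**(G3)** The game lies in none of the sets $\mathcal D_F\setminus\mathcal D_F'$.

To see that (G3) is generic, take $u\in\mathcal D_F$ with its vector $y$. Let $t_i(a)$ be the expected time to reach $F_i$ from $a$ for the continuous-time Markov chain with rates $y_{iab}$. Then

$$\sum_by_{iab}\,(t_i(a)-t_i(b))=1\qquad\text{for }a\notin F_i .$$

Replacing $u_i(s)$ by $u_i(s)-\eta\,t_i(s_i)$ therefore raises $g_i(s)$ by $\eta$ whenever $s_i\notin F_i$. The perturbed game lies in $\mathcal D'_F$ for every $\eta>0$. So the semialgebraic set $\mathcal D_F\setminus\mathcal D_F'$ has empty interior, and (F6) applies.

**Claim.** *Assume (G1) and (G3). Take $(x_k^i)$ and $y$ from Lemma 11.2(b), and let $F_i=\{a:y_{iab}=0\text{ for all }b\}$. If every $F_i$ is non-empty, then $A_k=A_\infty=F$, where $F=\prod_iF_i$.*

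**Proof of Claim.** Fix $r\in F$. For $j\ne i$ we have $g_j(a,r_{-i})=0$, so $g_i(a,r_{-i})\ge0$ for every $a\in S_i$. If $a\notin F_i$, then by (G1) some $b$ with $y_{iab}>0$ has $u_i(b,r_{-i})>u_i(a,r_{-i})$. A path of such improvements must end in $F_i$. Thus $y$ is $F$-absorbing and $u\in\mathcal D_F$.

By (G3), $u\in\mathcal D'_F$. The functions $g_i$ of any $F$-absorbing vector vanish on $F$, so Lemma 11.2(a) gives $\Gamma(F)=F$. Hence $A_\infty\subseteq F$.

Conversely, let $s\in F$. By Lemma 11.2(b)(iii), all constraints for the action $s_i$ hold strictly at $x_k^i$. We may therefore add the same small mass at $s$ to every $x_k^i$ and still have an $A_{k-1}$-system. So $F\subseteq A_k$. //

(a) Take $k=1$. Let $\sigma$ be a Nash equilibrium, with support $\prod_iR_i\subseteq A_0$. Since $g_i$ vanishes on $A_0$, for each $a\in R_i$ we have

$$\sum_{b\ne a}y_{iab}\,[u_i(b,\cdot)-u_i(a,\cdot)]=0\quad\text{on }R_{-i}.$$

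Averaging with respect to $\sigma_{-i}$ and using quasi-strictness gives $y_{iab}=0$ for $b\notin R_i$. Affine independence then gives $y_{iab}=0$ for $b\in R_i$. So $R_i\subseteq F_i$, and the Claim applies.

(b) Take $k=0$, and let $r$ be a pure Nash equilibrium. It is strict by (G1). The inequality $\sum_ig_i(r)\ge0$ then forces $r_i\in F_i$ for every $i$, and the Claim applies.

(c) If a game has a unique correlated equilibrium, then every nearby game has a unique correlated equilibrium with the same support (Viossat, 2008, Proposition 1). So $A_0=D_0$ near $Z_1$.

Let $b$ be the column action $(0,+)$. Near $Z_1$, the row player has a best response $a$ to $b$ in block 1, and the strict inequalities (11.6) for $w^{2b}$ still hold. Let $x^1$ be the unit mass at $(a,b)$, and let $x^2=x^1+t\,w^{2b}$ with $t$ large. This is an $A_0$-system, so $(a,b)$ has depth one. //

The proof of Theorem 9.2 rests on an error bound in the Hellinger distance.

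**11.4. Lemma.** *For a reconcilable game there is a constant $c$ such that*

$$H(p,K)\le c\max_iH(p,K_i)\qquad\text{for all }p\in\mathbb R^S_+ .$$

**Proof.** Suppose not. Both sides scale in the same way when $p$ is multiplied by a positive number. So there are $p_m\in\mathbb R^S_+$ and $x_m^i\in K_i$ with $H(p_m,x^i_m)\le1$ and $H(p_m,K)\to\infty$. In particular,

$$|x_m^i(s)-p_m(s)|\le2\sqrt{p_m(s)}+1.\tag{11.7}$$

Pass to a subsequence along which each coordinate of $p_m$ is bounded or tends to infinity, and the ratios of the unbounded coordinates converge in $[0,\infty]$. Sort the unbounded coordinates into classes $E_1,\dots,E_L$ of decreasing order of magnitude. Thus there are scales $t_1,\dots,t_L$, depending on $m$, such that $p_m(s)/t_l$ has a positive finite limit for $s\in E_l$. With $t_{L+1}=1$, we have $t_{l+1}/t_l\to0$.

Put $U_0=\varnothing$ and $U_l=E_1\cup\dots\cup E_l$. We prove two statements for $l=0,\dots,L$. All $O(\cdot)$ terms refer to $m\to\infty$.

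**(I$_l$)** $U_l$ is the support of an element of $K$.

**(II$_l$)** There are $z_{l,m}\in K$ such that $z_{l,m}-p_m$ is $O(\sqrt{t_j})$ on $E_j$ for each $j\le l$, and is $O(\sqrt{t_{l+1}})$ outside $U_l$.

The zero vector gives (I$_0$).

Suppose that (I$_l$) holds, and also (II$_{l-1}$) if $l\ge1$. By (11.7), the $x_m^i$ differ from one another by $O(\sqrt{t_{l+1}})$ outside $U_l$. Apply (F5) to the cone $\prod_iK_i$, the map that lists these differences, and $w=0$. We obtain a $U_l$-system within $O(\sqrt{t_{l+1}})$ of $(x^i_m)$.

By reconcilability, or trivially if $l=0$, this system agrees outside $U_l$ with some $z'_m\in K$. So $z_m'-p_m=O(\sqrt{t_{l+1}})$ outside $U_l$. For $l=0$ this proves (II$_0$).

For $l\ge1$, the vectors $z'_m$ and $z_{l-1,m}$ differ by $O(\sqrt{t_l})$ outside $U_l$. Apply (F5) to $K$ and the restriction map to $S\setminus U_l$. We obtain $z_{l,m}\in K$ that equals $z'_m$ outside $U_l$ and is within $O(\sqrt{t_l})$ of $z_{l-1,m}$. This proves (II$_l$).

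Now let $l<L$. The restriction of $z_{l,m}/t_{l+1}$ to $S\setminus U_l$ converges to a vector with support $E_{l+1}$. The restrictions of elements of $K$ form a polyhedral cone, which is closed. So the limit is the restriction of an element of $K$. Adding an element with support $U_l$ proves (I$_{l+1}$).

Finally, (II$_L$) says that $z_{L,m}(s)-p_m(s)$ is $O(\sqrt{p_m(s)})$ at the unbounded coordinates and $O(1)$ at the others. Hence $H(p_m,z_{L,m})$ is bounded, a contradiction. //

### Proof of Theorem 9.2.

(a) Let $P$ be the law of play under $\mu^*(\cdot\mid\theta(\tau)=u)$, with forecasts $p_n$. It is absolutely continuous with respect to the law of play under $\mu_i(\cdot\mid\theta_i(\tau_i)=u_i)$. The forecasts of the latter lie in $K_i(u_i)$ by (4.1). So (F1) gives $\sum_nH^2(p_n,K_i)<\infty$ almost surely under $P$, for each $i$.

At each history, let $q_n$ be a correlated equilibrium nearest to $p_n$ in Hellinger distance. At $P$-null histories, let $p_n=q_n$ be any fixed correlated equilibrium. By Lemma 11.1(b), $H(p_n,q_n)\le2H(p_n,K)$. So by Lemma 11.4,

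$$V_n=\sum_{m>n}H^2(p_m,q_m)\downarrow0\qquad P\text{-almost surely.}$$

Fix $\delta>0$. For $n\ge n_0$ we have $P(V_n>\delta\mid s^n)\le P(V_{n_0}>\delta\mid s^n)$. By martingale convergence the right side tends to $1_{\{V_{n_0}>\delta\}}$. Letting $n_0\to\infty$ shows that $P(V_n>\delta\mid s^n)\to0$ almost surely.

Fix a history $s^n$. Let $Q\in C(u)$ be the law of the future generated by the forecasts $q_m$, $m>n$. Let $Q'$ use $q_m$ as long as $\sum_{n<l\le m}H^2(p_l,q_l)\le\delta$, and $p_m$ afterwards. This rule depends only on $s^{m-1}$.

By Lemma 11.1(c), $\|P(\cdot\mid s^n)-Q'\|\le\sqrt\delta$. The measures $Q$ and $Q'$ coincide on the event $\{V_n\le\delta\}$, so

$$\|Q-Q'\|\le Q'(V_n>\delta)\le P(V_n>\delta\mid s^n)+\sqrt\delta .$$

The distance from $P(\cdot\mid s^n)$ to $C(u)$ therefore has upper limit at most $2\sqrt\delta$. Let $\delta\to0$ along a sequence. By (F3) the same conclusion holds for $\mu_i(\cdot\mid s^n)$.

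(b) Let $q$ be a correlated equilibrium with support $A$. Let $(x^i)$ be an $A$-system whose common restriction $z$ to $S\setminus A$ is not the restriction of any element of $K$. Let $q_n^i$ be $q+x^i/n$, normalized to mass one.

The vectors $q+x^i/n$ have a common support and agree outside $A$. On $A$ they are bounded away from zero and differ by $O(1/n)$. By Lemma 11.1(b), $H^2(q_n^i,q_n^j)=O(1/n^2)$. Lemma 11.3 gives a BSP obeying (GH).

Let $Y$ be the set of paths on which $N_n(s)/\log n\to z(s)$ for all $s\notin A$. By (F2), each belief about the future, after any history of positive probability, gives $Y$ probability one.

Now take any $Q\in C(u)$. The sum $w_n$ of its first $n$ forecasts lies in $K$. By (F2), $Q$-almost surely on $Y$ we have $w_n(s)/\log n\to z(s)$ for all $s\notin A$. The restrictions of elements of $K$ form a closed set that does not contain $z$, so this is impossible. Hence $Q(Y)=0$. //
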